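# Absolute Approximation of Tukey Depth: The Optimal Rate for High-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Morin and Wagner approximate the Tukey depth of a point among $n$ points in general position in $\mathbb R^d$ by projecting along $m$ random data points to dimension $k=d-m$. They show that the additive error is at most $\sigma$ with probability at least $c\binom{\sigma+m}{m}/\binom nm$, where $c=2^m/m!$. Known bounds on $(\le\sigma)$-facets give $c=m+1$ for small $\sigma$. We obtain $c=(2-\eta)^m$ for all $\sigma\le(n-d)/2$ and $0<\eta\le1$, provided that $k\ge(C/\eta)^9m$, and we show that the base 2 is optimal. For arbitrary $k\ge2$ we obtain $c=(3/2)^{\min\{m,\lfloor\kappa k\rfloor\}}$. Here $C$ and $\kappa$ are positive absolute constants.

*Keywords:* Tukey depth, hyperplane arrangements, random projections

## 1. Introduction

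Let $S$ be a set of $n\ge d$ points in $\mathbb R^d$. The *Tukey depth* $\operatorname{depth}(p,S)$ of a point $p$ is the smallest number of points of $S$ in a closed halfspace containing $p$. Throughout, the input is in *general position*: any $d$ of the vectors $s-p$, $s\in S$, are linearly independent.

Exact computation is expensive in high dimensions, so one may instead compute the depth in a projection. Fix $k<d$ and write $m=d-k$. Given $Q\subseteq S$ with $|Q|=m$, project $p$ and $S\setminus Q$ onto a $k$-flat orthogonal to the affine hull of $Q\cup\{p\}$. The depth in this projection, $\operatorname{depth}_Q(p,S)$, is an upper bound on the true depth. We study the heuristic that chooses $Q$ uniformly at random. For an integer $\sigma\ge0$, its success probability is

$$P_\sigma=\Pr\{\operatorname{depth}_Q(p,S)\le\operatorname{depth}(p,S)+\sigma\}.$$

If $\sigma>(n-d)/2$, then $P_\sigma=1$: extend $Q$ to $d-1$ points and take the smaller side of the hyperplane they span with $p$. For the remaining $\sigma$ we seek bounds of the form

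$$P_\sigma\ \ge\ c\,\binom{\sigma+m}{m}\Big/\binom nm .\tag{1}$$

### 1.1. Related Work

The heuristic with $k=1$ is due to Rousseeuw and Struyf [13]. Chen, Morin and Wagner [5] introduced the general version. Building on Clarkson [6] and Welzl [15], they proved (1) with $c=1$ for $k=1$ and $\sigma<\lfloor n/d\rfloor$ (their Theorem 1). For general $k$ they proved it with $c=2^m/m!$ (their Theorem 2).

Aichholzer, García, Orden and Ramos [1] showed that $n$ points in general position in $\mathbb R^m$ have at least $(m+1)\binom{\sigma+m}{m}$ $(\le\sigma)$-facets when $\sigma<\lfloor n/(m+1)\rfloor$. Restricting the halfspace normals to a generic $(m+1)$-dimensional subspace through an optimal normal gives (1) with $c=m+1$ in this range. To our knowledge, this is the best factor available from earlier work. King [9] gave a bound for facets in a wider range of $\sigma$. The bound of [1] is tight, so no general bound for facets can yield more than $m+1$ by this route.

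Bertschinger, Passweg and Schnider [2] characterized the depth histograms of points, which corresponds to $m=1$, and proposed the study of such histograms for flats. Projections onto directions that do not depend on the data are analyzed by Briend, Lugosi and Oliveira [4].

### 1.2. New Results

We show that the dimensions discarded by the restriction above are worth an exponential factor. In all three theorems, $2\le k<d$ and $m=d-k$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $0<\eta\le1$, $k\ge(C/\eta)^9m$ and $0\le\sigma\le(n-d)/2$, then every input in general position satisfies*

$$P_\sigma\ \ge\ (2-\eta)^m\binom{\sigma+m}{m}\Big/\binom nm .$$

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $j=\min\{m,\lfloor\kappa k\rfloor\}$. Every input in general position satisfies (1) with $c=(3/2)^j$ for $0\le\sigma\le(n-d)/2$, and with $c=\frac{d}{11k}(3/2)^j$ for $d^2\le\sigma\le n/(2d)$.*

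**Theorem 3.** *For $0\le\sigma\le(n-d)/2$ there is an input in general position with $P_\sigma\le\binom{2\sigma+d}{m}/\binom nm$. For $0\le\sigma<\lfloor n/d\rfloor$ there is one with $P_\sigma\le\binom dk\binom{\sigma+m}{m}/\binom nm$.*

Theorems 1 and 3 determine the worst-case success probability asymptotically. It is

$$(1+o(1))\,(2\sigma/n)^m$$

when $d\to\infty$, $m=o(d^{1/10})$, $md=o(\sigma)$ and $\sigma\le(n-d)/2$.

The proof of Theorem 1 runs as follows. As in [5], we count flats of a dual arrangement that meet a pseudo-ball. We move a point away from the center along a random ray and follow its orthogonal projections onto the flats. A conservation law shows that the ray discovers roughly $\binom{\sigma+m}{m}$ suitable flats. After a linear change of coordinates and a reweighting of the hyperplanes, each fixed flat contributes only about $2^{-m}$ to the expected count. The total number of suitable flats is therefore about $2^m$ times larger.

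Section 2 proves the bounds for arrangements, and Section 3 transfers them to Tukey depth. Section 4 gives the examples for Theorem 3.

## 2. Arrangements of Hyperplanes

Let $H$ be a set of $n$ hyperplanes in $\mathbb R^D$. We assume that $H$ is *simple*: any $D$ or fewer normals are linearly independent, and no $D+1$ hyperplanes meet. Fix a *center* that lies on no hyperplane and take it as the origin, so that $h=\{x:\langle w_h,x\rangle=1\}$ for each $h\in H$. Put $u_h=w_h/|w_h|$.

*Levels and pseudo-balls.* A point $x$ *violates* $h$ if $\langle w_h,x\rangle>1$. Its *level* $\ell(x)$ is the number of hyperplanes it violates. The *pseudo-ball* of radius $\sigma$ is $\{x:\ell(x)\le\sigma\}$. For $Q\subseteq H$ with $|Q|\le D$, let $F_Q=\bigcap_{h\in Q}h$, and let $t(Q)$ be the minimum level on $F_Q$. Define

$$N_m(H,\sigma)=|\{Q\subseteq H:\ |Q|=m,\ t(Q)\le\sigma\}|.$$

We call $(H,\sigma)$ *admissible* if $\sigma\ge0$ and $n\ge2\sigma+D$. The main result of this section is the following.

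**Lemma 1.** *There is an absolute constant $C$ such that, if $(H,\sigma)$ is admissible, $0<\eta\le1$ and $1\le m\le(\eta/C)^9D$, then*

$$N_m(H,\sigma)\ge(2-\eta)^m\binom{\sigma+m}{m}.$$

We prepare the proof with five lemmas. The first carries a bound to higher dimensions. Its part (b) uses the idea of removing a simplex from [1].

**Lemma 2.** *Let $0\le j<D_0\le D$ and $m=j+D-D_0$. Suppose that $N_j\ge c\binom{\sigma+j}{j}$ for all admissible pairs in $\mathbb R^{D_0}$. Then the following hold in $\mathbb R^D$.*

*(a) Every admissible pair has $N_m(H,\sigma)\ge c\binom{\sigma+m}{m}$.*

*(b) If $\sigma\ge(D+1)^2$ and the pseudo-ball of radius $\sigma$ is bounded, then $N_m(H,\sigma)\ge\frac ce\left\lfloor\frac{D+1}{D_0+1}\right\rfloor\binom{\sigma+m}{m}$.*

*Proof.* (a) Use induction on $D$ and $\sigma$, with $D>D_0$. Let $h$ carry a facet of the cell of the origin. Consider the arrangement induced on $h$, centered inside this facet. It supplies at least $c\binom{\sigma+m-1}{m-1}$ sets containing $h$. If $\sigma>0$, the pair $(H\setminus\{h\},\sigma-1)$ supplies at least $c\binom{\sigma+m-1}{m}$ sets avoiding $h$. Add the two counts.

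(b) A bounded pseudo-ball implies admissibility. Indeed, take a line through the origin parallel to $\min\{n,D-1\}$ of the hyperplanes. Each of its two rays must cross more than $\sigma$ others.

Let $f_D(\sigma)$ be the minimum of $N_{j+D-D_0}(H,\sigma)$ over arrangements whose pseudo-ball of radius $\sigma$ is bounded, and let $f_D(\sigma)=0$ for $\sigma<0$. In such an arrangement the cell of the origin is bounded. By Carathéodory's theorem it has facet hyperplanes $h_0,\dots,h_D$ with $0\in\operatorname{conv}\{w_{h_i}\}$. No point violates all of them.

For $D>D_0$, classify the sets $Q$ by the first $h_i$ they contain. For class $i$, use the arrangement induced on $h_i$ by $H\setminus\{h_0,\dots,h_i\}$, with radius $\sigma-i$. For the sets containing no $h_i$, delete all $D+1$ hyperplanes and use radius $\sigma-D$. These pseudo-balls lie in the original one, so they are bounded, and

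$$f_D(\sigma)\ge f_D(\sigma-D)+\sum_{i=0}^Df_{D-1}(\sigma-i).$$

Thus the generating function of $f_D$ is, coefficientwise, at least that of $f_{D-1}$ times the nonnegative series $\frac{1-q^{D+1}}{(1-q)(1-q^D)}$. The product telescopes. With $b=\lfloor(D+1)/(D_0+1)\rfloor$ we get

$$f_D(\sigma)\ge c\,[q^\sigma]\frac{1-q^{D+1}}{(1-q^{D_0+1})(1-q)^{m+1}}\ge c\sum_{i=0}^{b-1}\binom{\sigma-i(D_0+1)+m}{m}.$$

For $\sigma\ge(D+1)^2$, each summand is at least $(1-\frac1{D+1})^m\binom{\sigma+m}{m}\ge\frac1e\binom{\sigma+m}{m}$. □

Taking $j=0$ in (a) gives $N_m\ge\binom{\sigma+m}{m}$ for $m<D$. Now let $|B|\le m$ and $t(B)\le\sigma$. By simplicity, $F_B$ has a point of level $t(B)$ on no further hyperplane. Apply the bound inside $F_B$, with this center and radius $\sigma-t(B)$, to count the $m$-sets containing $B$. An $m$-set has $2^m$ subsets, so every admissible pair satisfies

$$\sum_{|B|\le m,\ t(B)\le\sigma}\binom{\sigma-t(B)+m-|B|}{m-|B|}\le2^mN_m(H,\sigma).\tag{2}$$

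*Following a ray.* Let $\operatorname{span}(Q)$ and $\operatorname{cone}(Q)$ be the subspace and the closed convex cone generated by $\{w_h:h\in Q\}$. Let $x_Q\in\operatorname{span}(Q)$ be the point of $F_Q$ nearest to the origin. Note that

$$\Big\langle x_Q,\sum_{h\in Q}\lambda_hw_h\Big\rangle=\sum_{h\in Q}\lambda_h.\tag{3}$$

Fix $y\in\mathbb R^D$, and let $y_Q$ be its orthogonal projection onto $\operatorname{span}(Q)$. For $\tau>0$, the projection of $\tau y$ onto $F_Q$ is $x_Q(\tau)=x_Q+\tau(y-y_Q)$. Write

$$\tau y-x_Q(\tau)=\tau y_Q-x_Q=\sum_{h\in Q}\lambda_{Q,h}(\tau)\,w_h .$$

Call $Q$ *active* at time $\tau$ if all these coefficients are positive. The empty set is always active. By (3), an active set satisfies

$$|x_Q|^2+|\tau y-x_Q(\tau)|^2\le\tau^2|y_Q|^2.\tag{4}$$

Give the hyperplanes nonnegative integer weights $\mu_h$. Let $\ell_\mu(x)$ be the total weight violated by $x$, and let $\mu(B)=\prod_{h\in B}\mu_h$. Fix $\rho>0$ and integers $r\ge0$ and $1\le J\le D-2$, and put

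$$\mathcal G=\{Q:\ |Q|<J,\ |y_Q|\le\rho\}.$$

This family is closed under taking subsets. A set $B\notin\mathcal G$ is an *exit* if $B=Q\cup\{h\}$ with $Q\in\mathcal G$ and, at some time $\tau\in(0,1]$,

$$Q\text{ is active},\qquad x_Q(\tau)\in h,\qquad\ell_\mu(x_Q(\tau))\le r.$$

Let $a(B)$ be the least weighted level with which this happens.

The next lemma is a moving version of Clarkson's counting identity [6]. Following active sets along a parameter is a standard device in quadratic programming; see, e.g., [12].

**Lemma 3.** *For almost every $y$, the following holds for all weights. If every $Q\in\mathcal G$ that is active at time 1 has $\ell_\mu(x_Q(1))>r$, then*

$$\binom{r+J}{J}\le\sum_{B\text{ exit}}\mu(B)\binom{r-a(B)+J-|B|}{J-|B|}.$$

*Proof.* For $h\notin Q$ let $\phi_{Q,h}(\tau)=\langle w_h,x_Q(\tau)\rangle-1$. If $w'$ is the component of $w_h$ orthogonal to $\operatorname{span}(Q)$, then $x_{Q\cup\{h\}}(\tau)=x_Q(\tau)-\phi_{Q,h}(\tau)w'/|w'|^2$. Hence $\lambda_{Q\cup\{h\},h}=\phi_{Q,h}/|w'|^2$.

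For fixed $Q$ with $|Q|\le J$, the $n$ quantities $\lambda_{Q,h}$ and $\phi_{Q,h}$ are affine functions of the point $\tau y$. Any two have linearly independent gradients, because $|Q|+2\le D$. So for almost every $y$, no two vanish at the same positive time, and none vanishes at time 1.

For active $Q$ define the polynomial

$$W_Q(\tau)=q^{\ell_\mu(x_Q(\tau))}\prod_{h\in Q}(1-q^{\mu_h}),$$

and let $W_Q(\tau)=0$ otherwise. These polynomials change only at zeros of the functions $\phi_{Q,h}$. Such a zero concerns the pair of sets $Q$ and $B=Q\cup\{h\}$, and at any given time each set belongs to at most one such pair.

At the zero, $x_Q(\tau)=x_B(\tau)$, and the other coefficients of the two sets agree. If $Q$ is inactive, then $W_Q=W_B=0$ nearby. If $Q$ is active, let $a$ be the weighted level of the common point. As $\phi_{Q,h}$ passes from negative to positive, $W_B$ jumps from 0 to

$$q^a\prod_{g\in B}(1-q^{\mu_g}).\tag{5}$$

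At the same moment $W_Q$ is multiplied by $q^{\mu_h}$, so it loses exactly (5). The opposite sign change reverses this.

Consequently $\Psi(\tau)=\sum_{Q\in\mathcal G}W_Q(\tau)$ changes only through pairs with $Q\in\mathcal G$ and $B\notin\mathcal G$. It loses (5) when $B$ becomes active, and gains (5) when $B$ ceases to be active. Each $B$ becomes active at most once, since its active times form an interval.

Apply the linear functional $\Lambda(F)=[q^r]\,F(q)/(1-q)^{J+1}$. Its value on (5) is

$$[q^{r-a}]\ \frac{\prod_{g\in B}\sum_{0\le i<\mu_g}q^i}{(1-q)^{J-|B|+1}}.$$

This is zero if $a>r$. Otherwise it lies between 0 and $\mu(B)\binom{r-a+J-|B|}{J-|B|}$. By (4), only $\emptyset$ is active for small $\tau$, so $\Lambda(\Psi)$ starts at $\Lambda(1)=\binom{r+J}{J}$. By hypothesis it ends at 0. Summing the losses proves the lemma. □

*Choosing coordinates.* Invertible linear maps do not change $N_m$. The following lemma is a trimmed version of Forster's theorem [7], which is the case $M=n$.

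**Lemma 4.** *Let $D<M\le n$ be an integer. After a linear change of coordinates, there are $\omega_h\in[0,1]$ with sum $M$ such that $\omega_h=1$ if $|w_h|>1$, $\omega_h=0$ if $|w_h|<1$, and, for all $v$,*

$$\sum_h\omega_h\langle u_h,v\rangle^2=\frac MD|v|^2,\qquad\sum_h\omega_h|\langle u_h,v\rangle|\le\frac M{\sqrt D}|v|.\tag{6}$$

*Proof.* Minimize $\Phi(T)=\max_{|A|=M}\sum_{h\in A}\log|Tw_h|$ over matrices with $\det T=1$. In any $A$, the $D$ shortest vectors $Tw_h$ form a basis. By Hadamard's inequality, the product of their lengths is bounded below independently of $T$. The longest of them, and hence each of the other $M-D$ vectors, has length at least a fixed multiple of $\|T\|$. So $\Phi(T)\to\infty$ as $\|T\|\to\infty$, and a minimizer exists. Change coordinates so that it is the identity.

The matrix $\frac MDI$ is a convex combination of the matrices $\sum_{h\in A}u_hu_h^{\mathsf T}$ over the maximizing sets $A$. Otherwise, separation gives a symmetric $G$ of trace zero with $\sum_{h\in A}\langle u_h,Gu_h\rangle<0$ for all these $A$, and then $\Phi(e^{\varepsilon G})<\Phi(I)$ for small $\varepsilon>0$.

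Let $\omega$ be the same combination of the indicator vectors of the sets $A$, and rescale so that the $M$th largest length is 1. The inequality in (6) follows from the equality by Cauchy–Schwarz. □

Call $h$ *long* if $|w_h|>1$ and *short* otherwise. Let $L$ be the set of long hyperplanes. We will represent $L$ by an almost orthonormal sample, following Tropp's treatment [14] of the Bourgain–Tzafriri theorem [3].

**Lemma 5.** *Assume (6), with $\sum\omega_h=M$ and $\omega_h=1$ on $L$. Let $0<\delta<1$ and $\mu\ge1$ satisfy $K:=M/\mu\le\delta^4D$. Form $R\subseteq L$ by taking each element independently with probability $1/\mu$. With probability at least $0.9$, deleting at most $\delta K$ elements of $R$ leaves a set $R'$ whose Gram matrix $\Gamma=(\langle u_g,u_h\rangle)_{g,h\in R'}$ satisfies $\|\Gamma-I\|\le400\delta$.*

*Proof.* Let $\zeta=\sum_{h\in R}\pm u_h$ with independent random signs, so that $\mathbb E|\zeta|\le\sqrt K$. For a compact set $\mathcal Z$, symmetrization and the contraction principle [10, Chapters 4 and 6], together with (6), give

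$$\mathbb E\max_{z\in\mathcal Z}\sum_{h\in R}|\langle u_h,z\rangle|\le\frac K{\sqrt D}\max_{z\in\mathcal Z}|z|+2\,\mathbb E\max_{z\in\mathcal Z}\langle\zeta,z\rangle.$$

Taking the unit ball for $\mathcal Z$ shows that the zonotope $\sum_{h\in R}[-u_h,u_h]$ has expected radius at most $3\sqrt K$. Next take for $\mathcal Z$ the zonotope of an independent copy $\tilde R$ of $R$. Averaging over $\tilde R$ and using (6) again yields

$$\mathbb E\,\big\|(\langle u_g,u_h\rangle)_{g\in R,\,h\in\tilde R}\big\|_{\infty\to1}\le5K\sqrt{K/D}\le5\delta^2K.$$

Let $A$ be the Gram matrix of $R$ minus the identity. Split $L$ randomly into two parts. An off-diagonal entry has its row in the first part and its column in the second with probability $1/4$, and $R$ is sampled independently on the two parts. Hence $\mathbb E\|A\|_{\infty\to1}\le20\delta^2K$, and $\|A\|_{\infty\to1}\le200\delta^2K$ with probability at least $0.9$.

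Grothendieck's factorization [14, Theorem 5.3] writes a symmetric $A$ as $\Delta A'\Delta$, where $\Delta$ is diagonal, $\operatorname{tr}\Delta^2=1$ and $\|A'\|\le2\|A\|_{\infty\to1}$. Delete the indices with $\Delta_{hh}^2>1/(\delta K)$. □

*The probability of being active.* The factor 2 per hyperplane comes from the next estimate. It requires nothing of the directions of the short hyperplanes.

**Lemma 6.** *Let $Q=Q_1\cup Q_2$ be a disjoint union with $|Q|\le D$. Suppose that the Gram matrix $\Gamma$ of $(u_h)_{h\in Q_1}$ has $\|\Gamma-I\|\le\varepsilon<1$, and that $|w_h|\le1$ on $Q_2$. Put $\beta=\frac1{2(1-\varepsilon)}$. For a standard Gaussian vector $y$ and any $\theta\ge1$,*

$$\Pr\{y_Q\in\theta x_Q+\operatorname{cone}(Q),\ \ \langle u_h,y\rangle\ge0\text{ for all }h\in Q_1\}\le\beta^{|Q|}.$$

*Proof.* Write $y_Q=y_1+y_2$, with $y_1$ in $U=\operatorname{span}(Q_1)$ and $y_2\perp U$. On the event in question, $y_2$ determines a unique $\lambda\ge0$ and $z_0\in U$ with

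$$\theta x_Q+\sum_{h\in Q_2}\lambda_hw_h=z_0+y_2,$$

and $y_1\in z_0+\operatorname{cone}(Q_1)$. Condition on $y_2$. Let $y_0=z_0+\sum_{h\in Q_1}\alpha_hu_h$ be the point of this translated cone nearest to the origin. Then $\langle u_h,y_0\rangle=0$ whenever $\alpha_h>0$.

Put $v=y_1-y_0$. On our event, $|y_1|^2\ge|y_0|^2+|v|^2$. Moreover, $|Q_1|$ linear forms are nonnegative at $v$: the coefficient of $u_h$ in $v$ when $\alpha_h=0$, and $\langle u_h,v\rangle$ when $\alpha_h>0$.

Under the standard Gaussian measure on $U$, these two groups of forms are uncorrelated. Their covariance matrices are principal submatrices of $\Gamma^{-1}$ and $\Gamma$, so all eigenvalues lie in $[1-\varepsilon,(1-\varepsilon)^{-1}]$. Comparing densities, the forms are all nonnegative with probability at most $\beta^{|Q_1|}$. The conditional probability of our event is therefore at most $e^{-|y_0|^2/2}\beta^{|Q_1|}$.

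Now $y_0+y_2=\theta x_Q+z$, where $z\in\operatorname{cone}(Q)$ has the coefficients $\lambda_h$ on $Q_2$. By (3),

$$|y_0|^2+|y_2|^2\ge4\theta\langle x_Q,z\rangle\ge4\sum_{h\in Q_2}\lambda_h.$$

The map $\lambda\mapsto y_2$ has Jacobian at most 1 by Hadamard's inequality. So the probability is at most

$$\beta^{|Q_1|}(2\pi)^{-|Q_2|/2}\int_{\lambda\ge0}e^{-2\sum\lambda_h}\,d\lambda\le\beta^{|Q|}.\qquad\square$$

*Proof (of Lemma 1).* Let $\delta=\eta/C$ with $C$ sufficiently large. Then $m\le\delta^9D$, and in particular $D\ge\delta^{-9}$.

The cell of the origin has a vertex, so $N_m\ge\binom Dm$. If $\sigma\le D/4$, this is at least $2^m\binom{\sigma+m}{m}$. Assume therefore that $\sigma>D/4$, and set

$$M=\min\{n,10\sigma\},\quad\mu=\Big\lceil\frac M{\delta^4D}\Big\rceil,\quad\rho^2=\delta^7D,\quad J=\Big\lfloor\frac{\rho^2}8\Big\rfloor,\quad r=\lfloor\sigma-14\delta M\rfloor.$$

Then $M>D$ and

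$$\mu\le\frac{2M}{\delta^4D},\qquad J\ge\max\Big\{2m,\frac{\delta^{-2}}{16}\Big\},\qquad r\ge(1-141\delta)\sigma.$$

We bound $N_J$ first and pass to $N_m$ at the end.

*Step 1: the weights.* Apply Lemma 4. If $M=n$, then all $\omega_h=1$, and we rescale further so that all $|w_h|\ge1/\delta$. Draw $R$ and obtain $R'$ from Lemma 5, putting $R'=\emptyset$ if its conclusion fails. Draw an independent standard Gaussian vector $y$, and write $\xi_h=\langle u_h,y\rangle$ and $b_h=1/|w_h|$.

Give each short hyperplane weight 1. Give weight $\mu$ to each $h\in R'$ with $\xi_h>0$. All other hyperplanes have weight 0.

*Step 2: comparing levels.* We claim that with probability at least $1/2$, for all $|v|\le\rho$ and $0<\tau\le1$,

$$\ell(\tau(y+v))\le\ell_\mu(\tau(y+v))+10\delta M,\qquad\ell(y+v)\ge\sigma-3\delta M.\tag{7}$$

For $\theta\ge1$ define

$$X(\theta)=\sum_{h\in L}\mathbf 1[\xi_h>\theta b_h-\delta],\quad Y(\theta)=\mu\sum_{h\in R}\mathbf 1[\xi_h>\theta b_h+\delta],\quad Z=\sum_h\omega_h\mathbf 1[\xi_h>b_h+\delta].$$

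By the Hermite expansion, indicators depending on $\xi_g$ and on $\xi_h$ have covariance at most $|\langle u_g,u_h\rangle|$. By (6), the variances of $X(\theta)$ and $Z$ are thus at most $M^2/\sqrt D\le\delta^4M^2$. Conditioning on $y$ shows that the variance of $Y(\theta)$ is at most $\delta^4M^2+\mu M\le3\delta^4M^2$. So each of these variables is within $\delta M$ of its mean, except with probability at most $3\delta^2$.

The function $\mathbb EX(\theta)$ is continuous, is at most $M$, and decreases to 0. Choose at most $1/\delta+1$ values of $\theta$, starting at 1 and followed by $\infty$, between which it drops by at most $\delta M$. With probability at least $0.9-O(\delta)\ge1/2$, the conclusion of Lemma 5 holds, and $Z$ and the values of $X,Y$ on this grid are all within $\delta M$ of their means. Assume this event.

We have $\mathbb EX(\theta)\le\mathbb EY(\theta)+\delta M$, and $X,Y$ are nonincreasing. Hence $X(\theta)\le Y(\theta)+4\delta M$ for all $\theta\ge1$.

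With $\theta=1/\tau$, the point $\tau(y+v)$ violates $h$ exactly when $\xi_h+\langle u_h,v\rangle>\theta b_h$. Call $h$ exceptional if $|\langle u_h,v\rangle|>\delta$. By (6), the exceptional hyperplanes have total $\omega$-weight at most $\delta^5M$. So the point violates at most $X(\theta)+\delta M$ long hyperplanes.

The Gram matrix of $R'$ has norm at most 2. Therefore $R'$ has at most $2\rho^2/\delta^2$ exceptional elements, and they contribute at most $4\delta M$ to $Y(\theta)$. The set $R\setminus R'$ contributes at most $\delta M$. So the long hyperplanes contribute at least $Y(\theta)-5\delta M$ to the weighted level. Short hyperplanes count equally in both levels, which proves the first part of (7).

If $M<n$, then $M=10\sigma$ and $b_h\le1$ whenever $\omega_h>0$. Since $\Pr\{\xi_h>1+\delta\}>0.1$, we get $\mathbb EZ\ge\sigma$. If $M=n$, then $b_h\le\delta$ and $\mathbb EZ\ge(1/2-\delta)n\ge\sigma-\delta M$. In both cases $\ell(y+v)\ge Z-\delta M\ge\sigma-3\delta M$, as claimed.

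*Step 3: counting exits.* Suppose that (7) holds. By (4), an active $Q\in\mathcal G$ has $x_Q(\tau)=\tau(y+v)$ with $|v|\le\rho$. At time 1 this point has weighted level at least $\sigma-13\delta M>r$, so Lemma 3 applies almost surely. Also, every exit satisfies $t(B)\le a(B)+\sigma-r\le\sigma$. Taking expectations gives

$$\frac12\binom{r+J}{J}\le\sum_{|B|\le J,\ t(B)\le\sigma}\binom{\sigma-t(B)+J-|B|}{J-|B|}\ \mathbb E\big[\mu(B)\,\mathbf 1[B\text{ is an exit}]\big].\tag{8}$$

For fixed $B$ we have $\mu(B)\le\mu^{|B\cap L|}\,\mathbf 1[B\cap L\subseteq R]$. This upper bound has mean 1 and is independent of $y$.

If $|B|<J$, then $B$ can be an exit only when $|y_B|>\rho$. This has probability at most

$$e^{-\rho^2/4}\,\mathbb Ee^{|y_B|^2/4}\le e^{-2J}2^{J/2}\le4^{-J}.$$

By (2), these terms contribute at most $2^{-J}N_J$ to (8).

If $|B|=J$, condition on $R$. We may assume $B\cap L\subseteq R'$, since otherwise $\mu(B)=0$. Fix one of the $J$ ways to write $B=Q\cup\{h\}$. Almost surely there is at most one time $\tau$ with $x_Q(\tau)\in h$. It is a function of $y-y_Q$, so it is independent of $y_Q$.

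An exit of positive weight at this time requires $\tau\le1$, $y_Q\in\tau^{-1}x_Q+\operatorname{cone}(Q)$, and $\xi_g>0$ for all $g\in Q\cap L$. By Lemma 6, this has probability at most $\beta^{J-1}$, where $\beta=\frac1{2(1-400\delta)}$. So these terms contribute at most $J\beta^{J-1}N_J$ to (8). Altogether,

$$\binom{r+J}{J}\le(4J+2)\,\beta^JN_J.$$

We have $(4J+2)^{1/J}\le1+\delta$ and $\binom{r+J}{J}\ge(1-141\delta)^J\binom{\sigma+J}{J}$. For large $C$, and with $\gamma=2-\eta\ge1$, it follows that

$$N_J\ge\gamma^J\binom{\sigma+J}{J}\ge\binom{\gamma\sigma+J}{J}.$$

*Step 4: smaller sets.* Lovász's form of the Kruskal–Katona theorem [11, Problem 13.31] states that a family of at least $\binom xJ$ sets of size $J$, with $x\ge J$ real, has at least $\binom xm$ subsets of size $m\le J$. Passing to a subset does not increase $t$. Since $J\ge2m$,

$$N_m\ge\binom{\gamma\sigma+J}{m}\ge\frac1{m!}\prod_{i=1}^m(\gamma\sigma+2i)\ge\gamma^m\binom{\sigma+m}{m}.\qquad\square$$

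## 3. Approximations for Tukey Depth

*Depth and normal vectors.* Translate $p$ to the origin, and let $\nu(u)=|\{s\in S:\langle s,u\rangle<0\}|$. By general position, a nonzero $u\perp Q$ can be tilted within $Q^\perp$ so that all other points orthogonal to it move to the positive side. Therefore

$$\operatorname{depth}_Q(p,S)=\min\{\nu(u):u\ne0,\ u\perp Q\}.\tag{9}$$

Likewise $\operatorname{depth}(p,S)=\nu(u_0)$ for some $u_0$ orthogonal to no point of $S$.

*The dual arrangement.* Choose $z$ with $\langle z,u_0\rangle=1$ that lies in the span of no $d-1$ points of $S$. The affine space $E=\{u:\langle z,u\rangle=1\}$ has dimension $D=d-1$. The hyperplanes $E\cap s^\perp$, $s\in S$, form a simple arrangement $H$ in $E$, and we take $u_0$ as its center. Every $u\in E$ satisfies $\nu(u)\le\nu(u_0)+\ell(u)$. By (9),

$$P_\sigma\ge N_m(H,\sigma)\Big/\binom nm.\tag{10}$$

The pair $(H,\sigma)$ is admissible when $0\le\sigma\le(n-d)/2$.

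### 3.1. Analysis for Large k

*Proof (of Theorem 1).* We have $D\ge k\ge(C/\eta)^9m$. Combine Lemma 1 with (10). □

For $\sigma=\epsilon n>0$, under the hypotheses of Theorem 1, the best of $\lceil((2-\eta)\epsilon)^{-m}\rceil$ independent trials has error at most $\sigma$ with probability at least $1-1/e$. The corresponding number of trials in [5] is $(m/2)^m\epsilon^{-m}$. In both cases a trial solves one depth problem in $\mathbb R^k$.

### 3.2. Analysis for General k

*Proof (of Theorem 2).* Let $\kappa=(2C)^{-9}$ and $D_0=k+j-1$. The hypothesis of Lemma 2 holds with $c=(3/2)^j$. This is trivial for $j=0$, and for $j\ge1$ it is Lemma 1 with $\eta=1/2$. Lemma 2(a) and (10) give the first bound.

Now let $d^2\le\sigma\le n/(2d)$. The points $s'=s/\langle s,u_0\rangle$ lie in general position in a $(d-1)$-flat, and $\ell(u)$ counts those with $\langle s',u\rangle<0$. Let $z_0$ be a centerpoint of them, so that every closed halfspace of the flat containing $z_0$ contains at least $n/d$ of the points. Then every unit vector $u\perp z_0$ is negative on at least $n/d-(d-1)>\sigma$ of them. By compactness, the same holds for all $z$ near $z_0$. Use such a generic $z$ to define $E$.

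The pseudo-ball of radius $\sigma$ is now bounded. Otherwise, normalizing an unbounded sequence in it would give a limit $u\perp z$ that is negative on at most $\sigma$ points. Lemma 2(b) supplies the additional factor

$$\frac1e\Big\lfloor\frac d{k+j}\Big\rfloor\ge\frac d{4ek}\ge\frac d{11k}.\qquad\square$$

## 4. Worst-Case Inputs

*Proof (of Theorem 3).* Take $p=0$. Both examples lie in an open halfspace bounded by a hyperplane through $p$, so the depth is 0. The condition that $\nu(u)>\sigma$ for all unit vectors $u\perp Q$ survives small perturbations, by compactness. We may therefore describe degenerate configurations and perturb them into general position afterwards.

By Gale's lemma [8], there are $2\sigma+d$ vectors $g_i\in\mathbb R^{d-1}$ such that every open halfspace with the origin on its boundary contains at least $\sigma+1$ of them. Take the points $(g_i,1)$, and place the remaining points at $(0,1)$. Every nonzero $u\perp(0,1)$ has $\nu(u)>\sigma$. By (9), a successful $Q$ uses only the first $2\sigma+d$ points, which gives the first bound.

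The second example is the configuration of chains from [1]. Let $\mathbf 1=(1,\dots,1)$. For $1\le i\le d$, take the chain $e_i+l\mathbf 1$, $0\le l\le\sigma$, and place the remaining points at $\mathbf 1$. If $u\ne0$ and $\langle\mathbf 1,u\rangle\le0$, then some coordinate of $u$ is negative, and $u$ is negative on the whole corresponding chain.

So $\nu(u)\le\sigma$ forces $\langle\mathbf 1,u\rangle>0$. Such a $u$ is orthogonal to at most one point of each chain, and if that point has index $l$, then $u$ is negative on the $l$ points before it. A successful $Q$ therefore uses $m$ distinct chains, with indices summing to at most $\sigma$. There are $\binom dm\binom{\sigma+m}{m}$ such sets. □

When $\eta=C(m/k)^{1/9}\le1$, Theorems 1 and 3 place the worst-case value of $P_\sigma$ between $((2-\eta)\sigma/n)^m$ and $((2\sigma+d)/n)^m$. This gives the asymptotic formula of Section 1.2.

## 5. Concluding Remarks

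Let $c(d,k)$ be the largest factor for which (1) holds for all inputs in general position and all $0\le\sigma\le(n-d)/2$. For $2\le k<d$ we have shown that

1. $(3/2)^{\min\{m,\lfloor\kappa k\rfloor\}}\le c(d,k)\le\min\{2^m,\binom dk\}$, so that, as $m\to\infty$, the factor is exponential in $m$ exactly when $k=\Omega(m)$;
2. $c(d,k)^{1/m}\to2$ as $k/m\to\infty$; and
3. $c(d,k)=(1-o(1))\,2^m$ when $m=o(d^{1/10})$.

The constant $C$ is large, and we have not optimized the exponent 9. For very small $k$, such as the values 1 and 2 used in the experiments of [5], we claim no improvement over what follows from [1]. We leave open whether $c(d,k)$ has order $d^k$ for each fixed $k\ge2$.
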